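# Dimension-independent Gaussian proposals are operator-weighted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Law and Marzouk gave sufficient conditions for an operator-weighted Gaussian proposal to define a Metropolis–Hastings algorithm on function space. We prove a converse in which the proposal mean is an arbitrary measurable function of the state and the noise has a fixed covariance comparable to that of the prior. The algorithm is well defined if and only if, in whitened coordinates, the mean is a self-adjoint linear map plus a Cameron–Martin drift and one Hilbert–Schmidt condition holds. This follows from a structure theorem that assumes nothing about the acceptance rate: in every dimension, all but an $\varepsilon$ mass of the accepted moves is accounted for by a number of linear operators that is bounded independently of the dimension. We also deduce a necessary and sufficient condition for the acceptance rate to stay bounded away from zero under mesh refinement. Two examples show that the characterization fails if the noise covariance is allowed to degenerate or to depend freely on the state.

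*Keywords:* Markov chain Monte Carlo, operator-weighted proposals, infinite-dimensional inverse problems, Gaussian measures, linearity testing

## 1. Introduction

When the unknown in a Bayesian inverse problem is a function, a Metropolis–Hastings (MH) sampler is useful only if it keeps accepting moves as the mesh is refined. Random walk and explicit Langevin proposals with a fixed step size fail this test, while the preconditioned Crank–Nicolson (pCN) proposal passes it [1, 2]. Here we determine which proposals with nondegenerate additive Gaussian noise pass it.

Earlier work has steadily enlarged the list of valid proposals. Law [3] replaced the scalar step size of pCN by an operator. Cui, Law and Marzouk [4, Theorem 3.1] allowed three commuting self-adjoint operators and a gradient drift, and built their likelihood-informed samplers on that theorem. Rudolf and Sprungk [5] studied a prior-reversible subclass and state-dependent versions of it. Beskos, Girolami, Lan, Farrell and Stuart [6] treated nonlinear drifts and position-dependent covariances, under assumptions that make the proposal equivalent to pCN. Glatt-Holtz, Krometis and Mondaini [7] gave a general accept–reject framework for such methods, and learned surrogates now supply drifts and covariances [8]. A separate literature proves spectral gaps for proposals of this kind [9, 10].

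These constructions start from a linear autoregression and perturb it. The necessary conditions we know of also assume linear structure. For example, [1] singles out Crank–Nicolson within a one-parameter family of schemes, and the Feldman–Hájek theorem decides any case with a linear mean. This leaves open whether some essentially nonlinear mean could be dimension independent. We show that none is, apart from means obtained by switching between linear ones. No continuity, integrability, ergodicity or commutativity is assumed.

The exact version of the question is classical: a density with Gaussian conditionals of constant variance is Gaussian [11]. That argument differentiates an identity between densities. A positive acceptance rate gives only a bound on their ratio, on an unknown set that may have small probability. Our proof borrows from linearity testing [12], from its Gaussian versions [13, 14], and from the practice of fitting functions on random subspaces and gluing the fits [15]. It also uses the anti-concentration theorem of Eldan and Lee [16], in the sharp form due to Lehec [17].

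Section 2 fixes the setting and recalls the theorem of [4]. Section 3 states the results. Sections 4 and 5 give the two examples, and Section 6 concludes. The proofs of the results in Section 3 are in the appendices.

## 2. Theoretical background

### 2.1. Whitened coordinates

As in [4], we whiten the Gaussian prior. The state space is then $E=\mathbb R^d$ with $d\in\mathbb N\cup\{\infty\}$, and the reference measure $\gamma$ is a product of standard normal laws. We write $\|v\|\in[0,\infty]$ for the $\ell^2$ norm, $H=\{v:\|v\|<\infty\}$ for the Cameron–Martin space, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For $h\in H$ the series $\langle h,v\rangle$ converges $\gamma$-almost surely. A matrix with square-summable rows, and in particular a bounded operator on $H$, therefore acts on almost every $v$. The target $\mu$ is a probability measure equivalent to $\gamma$, with density $\phi$.

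### 2.2. Metropolis–Hastings on function space

For a proposal kernel $q$, put
$$
\nu_\mu(dv,dv')=\mu(dv)\,q(v,dv'),\qquad \nu_\mu^\bot(dv,dv')=\mu(dv')\,q(v',dv).
$$
In stationarity, the accepted moves have the sub-probability law $\pi_\mu=\nu_\mu\wedge\nu_\mu^\bot$ [18]. Its total mass is the *acceptance rate*. Following [4], the algorithm is *well defined* if $\nu_\mu^\bot\ll\nu_\mu$. By symmetry, the two measures are then equivalent.

We drop the subscript when $\mu=\gamma$. The measure $\pi$ is symmetric, and its marginals are at most $\gamma$. Being well defined does not depend on $\mu$. Moreover, for every measurable set $Q$ and every $M>0$,
$$
\pi_\mu(Q)\le e^M\pi(Q)+2\mu(|\log\phi|>M),\qquad
\pi(Q)\le e^M\pi_\mu(Q)+2\gamma(|\log\phi|>M).\tag{1}
$$
A family of targets is *uniformly equivalent* to $\gamma$ if both error terms tend to zero uniformly as $M\to\infty$. This holds when $\phi\propto e^{-\eta}$ and the data misfits $\eta\ge0$ are uniformly bounded in prior probability. By (1), it is enough to study $\pi$.

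### 2.3. Operator-weighted proposals

The proposals of [4] have the form
$$
v'=Av-G\nabla\eta(v)+B\xi,\qquad \xi\sim\gamma,\tag{2}
$$
where $\nabla\eta(v)\in H$. The operators are bounded and self-adjoint, with a common eigenbasis and eigenvalues $a_i,g_i,b_i$. Coordinates with $b_i=0$ are held fixed, and the other $|b_i|$ are bounded away from zero. Theorem 3.1 of [4] states that the algorithm is well defined if $\sum_i(a_i^2+b_i^2-1)^2<\infty$.

## 3. The structure of Gaussian proposals

### 3.1. Accepted moves

We keep the two-sided bound on the noise and remove every assumption on the mean.

**Assumption 3.1.** The proposal is $q(v,\cdot)=\mathcal N(m(v),C)$, where $m:E\to E$ is Borel measurable and $C$ is a self-adjoint operator on $H$ with $\kappa I\le C\le\kappa^{-1}I$ for some $\kappa\in(0,1)$.

For a bounded operator $A$ on $H$, define
$$
\Delta(A)=\|AA^*+C-I\|_{\rm HS}+\|A^*A+C-I\|_{\rm HS},\qquad
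S_K(A)=\{v:\|m(v)-Av\|\le K\}.
$$

**Theorem 3.2.** *For every $\kappa\in(0,1)$ and $\varepsilon>0$ there is $K=K(\kappa,\varepsilon)<\infty$ with the following property. For every $d\le\infty$ and every proposal satisfying Assumption 3.1, there are bounded operators $A_1,\dots,A_J$, with $0\le J\le K$ and $\Delta(A_j)\le K$, such that*
$$
\pi\Big((E\times E)\setminus\bigcup_{j=1}^J S_K(A_j)\times S_K(A_j^*)\Big)\le\varepsilon .
$$

The proof is in Appendix B. The theorem says that nearly every accepted move is made by a linear map and reversed by its adjoint, up to a bounded Cameron–Martin drift.

### 3.2. Necessary and sufficient conditions

The first consequence turns the theorem of [4] into a characterization.

**Corollary 3.3.** *Let $d=\infty$. Under Assumption 3.1, the following are equivalent.*

1. *The MH algorithm is well defined.*
2. *There is a bounded self-adjoint operator $A$ such that $A^2+C-I$ is Hilbert–Schmidt and $m(v)-Av\in H$ for $\gamma$-almost every $v$.*
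3. *There is a self-adjoint operator $A_0$, with an orthonormal eigenbasis and $\|A_0\|<1$, such that $q(v,\cdot)$ is equivalent to $q_0(v,\cdot)=\mathcal N(A_0v,I-A_0^2)$ for $\gamma$-almost every $v$.*

*In that case, if $w(v,\cdot)=dq(v,\cdot)/dq_0(v,\cdot)$, the acceptance probability is*
$$
\min\Big\{1,\ \frac{\phi(v')\,w(v',v)}{\phi(v)\,w(v,v')}\Big\}.
$$

Every finite-dimensional discretization is well defined, so the practical question is whether its acceptance rate degenerates.

**Corollary 3.4.** *Consider a family of proposals, in arbitrary dimensions $d\le\infty$, that satisfy Assumption 3.1 with a common $\kappa$. Let the targets be uniformly equivalent to $\gamma$. The acceptance rates are bounded away from zero if and only if there is $K<\infty$ such that each member of the family has a bounded operator $A$ with*
$$
\Delta(A)\le K,\qquad \gamma(S_K(A))\ge1/K,\qquad \gamma(S_K(A^*))\ge1/K .
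$$

Thus a mean that switches between finitely many operators satisfying the Hilbert–Schmidt condition and their adjoints, each used on a set of positive measure, has a positive acceptance rate. This is why Theorem 3.2 needs several operators, and why they need not be self-adjoint. A weak regularity condition excludes such switching.

**Corollary 3.5.** *Let $d=\infty$ and let Assumption 3.1 hold. Suppose that, for each finitely supported $h$, we have $m(v+h)-m(v)\in H$ almost surely. Then either the conditions of Corollary 3.3 hold or the acceptance rate is zero.*

The corollaries are proved in Appendix C.

**Remark 3.6.** In (2), let $A,G,B$ be arbitrary bounded operators with $BB^*$ invertible. The algorithm is well defined exactly when $A-A^*$ and $AA^*+BB^*-I$ are Hilbert–Schmidt, and otherwise it almost surely rejects. This linear case can also be obtained from the Feldman–Hájek theorem. Coordinates that are held fixed, as in [4], are handled by conditioning on them and applying Corollary 3.3 to the others. The operator $A$ may then depend on the fixed coordinates.

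**Remark 3.7.** Corollaries 3.3 and 3.5 also cover a state-dependent covariance $C(v)$, provided that $\mathcal N(0,C(v))$ is almost surely equivalent to $\mathcal N(0,C)$. Replacing $C(v)$ by $C$ does not change the null sets of $\nu$. This includes the covariances allowed in [6, Assumption 3.2].

### 3.3. Outline of the argument

In finite dimensions, the only terms of $\log(d\nu/d\nu^\bot)(x,y)$ that involve both states are
$$
\langle C^{-1}m(x),y\rangle-\langle x,C^{-1}m(y)\rangle .
$$
Take several proposals $y_j$ from $x$ that satisfy an affine relation $\sum c_jy_j=0$, $\sum c_j=0$. Summing with the weights $c_j$ removes the first term. If all the log-ratios are bounded, and $x$ can be moved while they stay bounded, then $\sum c_jm(y_j)$ is constrained.

Lemma B.1 shows that $x$ can be so moved in any direction determined by a single $y_j$. This lets us improve an affine fit to $m$ with large error $R$ to a fit with error $o(R)$, first locally and then on a set of non-negligible measure. An expansion property restores the measure lost in this step. The best fit must therefore have bounded error.

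## 4. Example 1: Vanishing noise

The lower bound on $C$ cannot be removed from Corollary 3.3. Let $\sigma(t)=t$ for $|t|\le1$ and $\sigma(t)=-t$ otherwise. Consider the one-dimensional proposal $t'=\sigma(t)+b\xi$ with a standard normal target.

As $b\to0$, with probability tending to one, $t$ and $t'$ are both inside or both outside $[-1,1]$. In that case $|t-\sigma(t')|=|t'-\sigma(t)|$, so the MH ratio is $e^{(t^2-t'^2)/2}$. The ratio therefore tends to one in probability. By Fatou's lemma, the Hellinger distance between $\nu$ and $\nu^\bot$ tends to zero.

Choose $b_i\in(0,1)$ so that the squared distances are summable. Kakutani's theorem [19] says that two product measures with equivalent factors are then equivalent. Hence $v_i'=\sigma(v_i)+b_i\xi_i$, $i\in\mathbb N$, is well defined.

If $m(v)-Av\in H$ held almost surely, then for independent $v,\tilde v\sim\gamma$ the vector
$$
m(v)+m(\tilde v)-\sqrt2\,m\big((v+\tilde v)/\sqrt2\big)
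$$
would lie in $H$. This is impossible, because its coordinates are independent, identically distributed and not almost surely zero.

## 5. Example 2: State-dependent noise

The equivalence required in Remark 3.7 cannot be replaced by uniform bounds on $C(v)$. Let $\chi$ be the projection of $\mathbb R$ onto $[-\frac12,\frac12]$, and put
$$
q_\epsilon(t,\cdot)=\mathcal N\big(\epsilon(t^2-1),\,1+\chi(2\epsilon t)\big).
$$
The square root of the $\mathcal N(z,s)$ density, viewed as a map into $L^2(\mathbb R)$, has bounded second derivatives on $\mathbb R\times[\frac12,\frac32]$. Also $|\chi(z)-z|\le2z^2$. With $\varphi$ the standard normal density, Taylor's formula shows that the square root of the density of $\nu$ is
$$
\sqrt{\varphi(t)\varphi(t')}\,\Big(1+\frac\epsilon2\big[(t^2-1)t'+t(t'^2-1)\big]\Big)+O(\epsilon^2)\quad\text{in }L^2(\mathbb R^2).
$$
The main term is symmetric, so the squared Hellinger distance between $\nu$ and $\nu^\bot$ is $O(\epsilon^4)$.

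Use $\epsilon_i=i^{-1/2}$ in coordinate $i$. The product proposal is well defined by Kakutani's theorem, and $\frac12I\le C(v)\le\frac32I$. Its mean is even, so $m(v)-Av\in H$ almost surely would imply $m(v)\in H$ almost surely. But $\sum_i i^{-1}(v_i^2-1)^2=\infty$ almost surely. This valid proposal is therefore not equivalent to any linear Gaussian autoregression.

## 6. Conclusions

For additive Gaussian noise comparable to the prior, the operator-weighted class of [4] contains every well-defined proposal up to equivalence of measures. Proposals that merely keep a positive acceptance rate are built from linear pieces, with bounds that do not depend on the dimension. A nonlinear or learned mean can only choose among such pieces and add a Cameron–Martin drift.

These results concern acceptance and do not give mixing rates. The constant $K$ comes from an argument by contradiction and is not explicit. Example 2 shows that general state-dependent covariances produce further valid proposals, which we have not classified.

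## Appendix A. Gaussian tools

From now on $B=C^{1/2}$, and $P_N$ is the projection onto the first $N$ coordinates, where $N\le d$ is finite. The affinity $\operatorname{Aff}(P,Q)=\int\sqrt{dP\,dQ}$ bounds the mass of $P\wedge Q$ and does not decrease under projections.

**(G1) Cameron–Martin theorem [19].** The laws $\mathcal N(z,C)$ and $\mathcal N(z',C)$ are singular unless $z'-z\in H$. In that case put $g=B^{-1}(z'-z)$. The density of the second law with respect to the first, at $z+B\xi$, is $\exp(\langle g,\xi\rangle-\|g\|^2/2)$. Its second moment is $e^{\|g\|^2}$, and the affinity is $e^{-\|g\|^2/8}$.

**(G2) Quantitative Feldman–Hájek theorem.** Let $Q$ be any covariance matrix. If $\operatorname{Aff}(\mathcal N(z,Q),\mathcal N(z',C))\ge\epsilon$, then $\|z-z'\|+\|Q-C\|_{\rm HS}$ is bounded in terms of $\kappa$ and $\epsilon$. If $\kappa I\le Q\le\kappa^{-1}I$, then both relative entropies between these laws are at most a constant depending on $\kappa$ times $\|z-z'\|^2+\|Q-C\|_{\rm HS}^2$.

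To see this in finite dimensions, whiten by $C$ and diagonalize. The affinity and the relative entropy become
$$
\prod_i\Big(\frac{2\sqrt{s_i}}{1+s_i}\Big)^{1/2}e^{-g_i^2/(4(1+s_i))}\qquad\text{and}\qquad \frac12\sum_i\big(s_i-1-\log s_i+g_i^2\big).
$$
Either hypothesis confines the $s_i$ to a compact subset of $(0,\infty)$. There the relative entropy and minus the logarithm of the affinity are comparable to $\sum_i((s_i-1)^2+g_i^2)$. For $d=\infty$, apply $P_N$ and let $N\to\infty$.

**(G3) Small balls.** A Gaussian vector $G$ in $\mathbb R^N$, not necessarily centered, satisfies
$$
\mathbb P(\|G\|\le t)\le 2t\,(\mathbb E\|G\|^2)^{-1/2}.
$$
This is an elementary case of the inequality in [20]. Diagonalizing gives $\mathbb Ee^{-\|G\|^2/(2t^2)}\le(1+t^{-2}\mathbb E\|G\|^2)^{-1/2}$, and Markov's inequality finishes the proof.

**(G4) Correlated vectors.** Let $\xi,\xi'\sim\gamma$ be jointly Gaussian with cross-covariance $\rho I$. By the Hermite expansion, an indicator function of $\xi$ and one of $\xi'$ have covariance at most $|\rho|$ in absolute value. Likewise, if $g\in L^2(\gamma;\mathbb R^N)$ is orthogonal to all affine maps, then $|\mathbb E\langle g(\xi),g(\xi')\rangle|\le\rho^2\|g\|_{L^2}^2$. For $0\le\rho<1$ and $f,g:E\to[0,1]$, Borell's reverse hypercontractive inequality [21] gives
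$$
\mathbb E f(\xi)g(\xi')\ge(\mathbb Ef\;\mathbb Eg)^{1/(1-\rho)}.
$$

**(G5) Lehec's theorem [17].** There is a universal constant $c_*$ with the following property. Let $f$ be a smooth positive probability density with respect to the standard Gaussian measure on $\mathbb R^N$, with $\nabla^2\log f\ge-bI$ for some $b\ge1$. Then for $t>1$ the Gaussian measure of $\{f>t\}$ is at most $c_*b/(t\sqrt{\log t})$.

## Appendix B. Proof of Theorem 3.2

We write moves as $(x,y)$, and $\Gamma_x=\{y:(x,y)\in\Gamma\}$ for $\Gamma\subset E\times E$. Let $\mathcal D$ be the countable set of unit vectors proportional to finitely supported rational vectors.

### B.1. Moving the state along a line

Write $\nu^\bot(dx,dy)=\gamma(dx)\,q^\bot(x,dy)+\nu_s(dx,dy)$, where the first marginal of $\nu_s$ is singular to $\gamma$. Let $\ell(x)$ be the mass of $q^\bot(x,\cdot)$, and let $\alpha(x)$ be the mass of $q(x,\cdot)\wedge q^\bot(x,\cdot)$. Then $\int\ell\,d\gamma\le1$, and the first marginal of $\pi$ is $\alpha\gamma$.

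Fix $k\in\mathcal D$ and $t\in\mathbb R$, and put $h=Ck$. Apply (G1) to the shift of $x$ by $th$, both in $\nu^\bot=\gamma(dy)q(y,dx)$ and in $\gamma(dx)$. The shift preserves the decomposition above. So, for $\gamma$-almost every $x$,
$$
q^\bot(x+th,dy)=\exp\big\{t\langle k,m(y)\rangle+t\langle h-k,x\rangle+t^2b_k\big\}\,q^\bot(x,dy),\tag{3}
$$
where $b_k=\frac12\langle h-k,h\rangle$ satisfies $|b_k|\le\kappa^{-2}$.

**Lemma B.1.** *Fix $a>0$. Give $((X,Y),W,\zeta)$ the product of $\pi$, an arbitrary probability law, and $\gamma$. Put $Z=m(X)+aB\zeta$. Let $k=k(Y,W)\in\mathcal D$ be measurable, and put $h=Ck$. For a measurable set $\mathcal G$, define*
$$
\mathcal T=\{t\in\mathbb R:\ (X+th,Y,W,Z)\in\mathcal G,\ \ m(X+th)-m(X)\in H\}.
$$
*The mass of the event $\{0\in\mathcal T,\ \operatorname{Leb}(\mathcal T)\le\tau\}$ tends to zero as $\tau\to0$, at a rate depending only on $\kappa$ and $a$.*

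*Proof.* Fix $M>1$. Call $x$ *regular* if $\ell(x)\le M$, $\alpha(x)\ge1/M$, and (3) holds at $x$ for every $k\in\mathcal D$ and almost every $t$. By Fubini's theorem and Markov's inequality, the event that $X$ is not regular has mass at most $2/M$. On its complement we use $\pi\le\nu^\bot$, so we may take $X\sim q(Y,\cdot)$.

Given $(Y,W)$, the variable $\hat s=\langle k,X-m(Y)\rangle/\langle k,h\rangle$ is centered Gaussian with variance in $[\kappa,\kappa^{-1}]$. It is independent of $x_0=X-\hat sh$. The event $|\hat s|>M$ costs at most $1/(\kappa M^2)$. Condition on $(Y,W,x_0)$, and put
$$
x_s=x_0+sh,\qquad \mathcal I=\{s\in[-M,M]:x_s\text{ is regular}\}.
$$

We first show that $m(x_s)$, $s\in\mathcal I$, lies in boundedly many bounded clusters. Suppose that $\mathcal I$ has positive measure, and apply (3) at one of its points. After deleting a null set from $\mathcal I$, the resulting formula for $q^\bot(x_s,\cdot)$ holds for all $s\in\mathcal I$. The exponential of a linear function is monotone. Hence, for $s_-\le s\le s_+$ in $\mathcal I$,
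$$
q^\bot(x_s,\cdot)\le\bar q:=e^{4M^2/\kappa^2}\big(q^\bot(x_{s_-},\cdot)+q^\bot(x_{s_+},\cdot)\big).
$$
The mass of $\bar q$ is at most $M'=2Me^{4M^2/\kappa^2}$, and each measure $q(x_s,\cdot)\wedge\bar q$ has mass at least $1/M$.

Suppose that $J$ of these points $s$ have means $m(x_s)$ at mutual distances greater than $\varrho$. The maximum of the corresponding $J$ measures is at most $\bar q$, and (G1) bounds their pairwise overlaps. Therefore
$$
M'\ge J/M-J^2e^{-\kappa\varrho^2/8}.
$$
This is false for $J=\lceil M(M'+2)\rceil$ and a sufficiently large $\varrho=\varrho(M,\kappa)$. A maximal separated family thus partitions $\mathcal I\cap[s_-,s_+]$ into at most $J$ measurable sets $\mathcal I_j$, with $\|m(x_s)-z_j\|\le\varrho$ on $\mathcal I_j$.

Let $\mathcal B_j$ be the set of $(s,z)\in\mathcal I_j\times E$ for which the event in the lemma occurs at $X=x_s$, $Z=z$. If $(s,z)$ and $(s',z)$ both lie in $\mathcal B_j$, then $s'-s$ belongs to the set $\mathcal T$ of $(s,z)$. Every $z$-section of $\mathcal B_j$ therefore has length at most $\tau$, and so
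$$
\big(\operatorname{Leb}\otimes\,\mathcal N(z_j,a^2C)\big)(\mathcal B_j)\le\tau .
$$
The density of $\hat s$ is at most $\kappa^{-1/2}$. By Cauchy–Schwarz and (G1), the conditional probability that $(\hat s,Z)\in\mathcal B_j$ is at most $\kappa^{-1/2}(2M\tau e^{\varrho^2/(\kappa a^2)})^{1/2}$. This does not depend on $s_\pm$, which we let tend to the ends of $\mathcal I$. The total mass is at most
$$
\frac2M+\frac1{\kappa M^2}+J\kappa^{-1/2}\big(2M\tau e^{\varrho^2/(\kappa a^2)}\big)^{1/2}.
$$
Let $\tau\to0$ and then $M\to\infty$. ∎

### B.2. Expansion of small sets

**Lemma B.2.** *There is a nondecreasing function $\theta$, depending only on $\kappa$, such that $\theta(0+)=0$ and $\pi(S\times T)\le s\,\theta(s)$ whenever $\gamma(S),\gamma(T)\le s$.*

*Proof.* Assume $\gamma(S)>0$. Put $p=\int_Sq(x,\cdot)\,\gamma(dx)$, and let $f$ be the density of its absolutely continuous part with respect to $\gamma$. By martingale convergence, $f$ is the almost sure limit of the densities $f_N$ of the first $N$ coordinates.

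These marginals are Gaussian mixtures with a common covariance that is at least $\kappa I$. Since log-Laplace transforms are convex, $\nabla^2\log f_N\ge-\kappa^{-1}I$. Apply (G5) to $f_N/\gamma(S)$ and use Fatou's lemma. Since $\pi(S\times\cdot)\le p\wedge\gamma$, we obtain for $\epsilon>s$
$$
\pi(S\times T)\le\int_T\min(f,1)\,d\gamma\le\epsilon s+\gamma(f>\epsilon)\le s\Big(\epsilon+\frac{c_*}{\kappa\epsilon\sqrt{\log(\epsilon/s)}}\Big).
$$
Let $s\to0$ and then $\epsilon\to0$. For large $s$ use the trivial bound $\pi(S\times T)\le s$. ∎

**Lemma B.3.** *Let $\pi(\Gamma)\ge\delta>0$ and $\epsilon>0$. Let $g,g'$ map $E$ measurably into a finite-dimensional Euclidean space, with $\|g(x)-g'(y)\|\le\epsilon$ on $\Gamma$. Then there is a point $z$ such that*
$$
\pi\big(\Gamma\cap\{\|g(x)-z\|\le K\epsilon\}\big)\ge1/K,\qquad K=K(\kappa,\delta).
$$

*Proof.* Partition the Euclidean space by a stationary isotropic Poisson hyperplane process. Scale it so that points $z,z'$ share a cell with probability $e^{-\|z-z'\|/\epsilon}$. Let $S_i,T_i$ be the preimages of the cells under $g,g'$, and put $p_i=\pi(\Gamma\cap(S_i\times T_i))$. Then $\mathbb E\sum_ip_i\ge\delta/e$.

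Choose $s$ with $2\theta(s)\le\delta/(2e)$. By Lemma B.2, the cells with $\gamma(S_i)+\gamma(T_i)\le s$ contribute at most $\delta/(2e)$. There are at most $2/s$ other cells. By Cauchy–Schwarz,
$$
c:=\frac s2\Big(\frac\delta{2e}\Big)^2\le\mathbb E\sum_ip_i^2\le\iint_{\Gamma\times\Gamma}e^{-\|g(x)-g(\tilde x)\|/\epsilon}\,d\pi\,d\pi .
$$
Some $z=g(\tilde x)$ therefore satisfies $\int_\Gamma e^{-\|g(x)-z\|/\epsilon}d\pi\ge c$. It follows that $\|g(x)-z\|\le\epsilon\log(2/c)$ on a subset of $\Gamma$ of mass at least $c/2$. ∎

### B.3. Affine relations on random spheres

Define $\lambda=\log(d\nu/d\nu^\bot)\in[-\infty,\infty]$ through the densities with respect to $\nu+\nu^\bot$. For $\beta\in(0,1)$, call $\Gamma\subset S_0\times T_0$ a *$\beta$-core* if

- $\pi(\Gamma)\ge\beta$, and $|\lambda|\le\log(1/\beta)$ on $\Gamma$;
- the marginals of $\pi|_\Gamma$ are at least $\beta\gamma|_{S_0}$ and $\beta\gamma|_{T_0}$, respectively.

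On a core, both $\nu$ and $\nu^\bot$ are at most $\pi/\beta$.

Every set of $\pi$-mass at least $5\beta$ contains a $\beta$-core. First remove $\{|\lambda|>\log(1/\beta)\}$, which has mass at most $2\beta$. Then repeatedly remove all $x$, and all $y$, at which the corresponding marginal of the remaining measure has density less than $\beta$. Each point is removed at most once on each side, so countably many rounds cost at most $2\beta$ in total. By dominated convergence, what remains is a core.

In Lemmas B.4, B.6 and B.7 we consider an arbitrary sequence of instances $(d,m,C,\Gamma,N)$, where $\Gamma$ is a $\beta$-core and $\kappa,\beta$ are fixed. The index $n$ is usually suppressed. A *residual* is a map $f=P_Nm-L$, where $L:E\to\mathbb R^N$ is affine and depends on finitely many coordinates. A variable is $O_P(1)$, or $o_P(1)$, *on an event* if its product with the indicator of that event is.

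For an integer $r\ge2$, put $a=r^{-1/2}$ and $b=(1-a^2)^{1/2}$. Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^r$. With independent $\zeta_0,\dots,\zeta_r\sim\gamma$, define
$$
\xi(\omega)=a\zeta_0+b\sum_{i=1}^r\omega_i\zeta_i .
$$
Each $\xi(\omega)$ has law $\gamma$, and $\xi(\omega),\xi(\omega')$ have correlation $a^2+b^2\langle\omega,\omega'\rangle$. Draw $\omega^0,\dots,\omega^{r+1}$ independently from $\sigma$, and put $\xi_j=\xi(\omega^j)$. Almost surely there are unique numbers $c_j$ with $c_0=1$, $\sum c_j=0$ and $\sum c_j\omega^j=0$. They satisfy $\sum c_j\xi_j=0$, and their law depends only on $r$.

**Lemma B.4.** *Fix $r$. Let $X\sim\gamma$ be independent of the variables above, and put $Y_j=m(X)+B\xi_j$. For any sequence of residuals $f$, on the event that $(X,Y_j)\in\Gamma$ for all $j$,*
$$
\Big\|\sum_jc_jf(Y_j)\Big\|^2=O_P(1)\sum_j\|f(Y_j)\| .
$$

*Proof.* By dominated convergence we may fix the $\omega^j$. First fix $k\in\mathcal D$ and $t\in\mathbb R$, and put $x'=x+tCk$. For almost every $x$ we have $q(x,dy)=e^{\lambda(x,y)}q^\bot(x,dy)$ on $\Gamma_x$, and likewise at $x'$.

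Suppose that $m(x')-m(x)\in H$, and put $g=B^{-1}(m(x')-m(x))$. Compute $dq(x',\cdot)/dq(x,\cdot)$ once by (G1) and once by (3). For almost every $y=m(x)+B\xi$ in $\Gamma_x\cap\Gamma_{x'}$,
$$
\langle g,\xi\rangle=\lambda(x',y)-\lambda(x,y)+t\langle k,m(y)\rangle+\text{a term independent of }y .
$$
Summing with the weights $c_j$ removes the left side and the last term. Thus, almost surely,
$$
|t|\,\Big|\Big\langle k,\sum_jc_jm(Y_j)\Big\rangle\Big|\le2\log(1/\beta)\sum_j|c_j|\tag{4}
$$
whenever all $(X,Y_j)$ and $(X+tCk,Y_j)$ lie in $\Gamma$ and $m(X+tCk)-m(X)\in H$. By Fubini's theorem, this implication holds almost surely for all $k\in\mathcal D$ and almost all $t$ at once.

Now fix an index $i$, and rotate $\mathbb R^r$ so that $\omega^i$ is the first basis vector. Put
$$
\zeta=b\zeta_0-a\zeta_1,\qquad Z=m(X)+(a/b)B\zeta,\qquad W=(B\zeta_2,\dots,B\zeta_r).
$$
Then $(X,Y_i)$, $W$ and $\zeta$ are independent. Moreover,
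$$
m(X)+aB\zeta_0=a^2Y_i+b^2Z,\qquad bB\zeta_1=b^2(Y_i-Z),
$$
so every $Y_j$ is a function of $(Y_i,W,Z)$ alone. Since $\nu\le\pi/\beta$ on $\Gamma$, we may apply Lemma B.1, with $\mathcal G$ the event that all $(X,Y_j)\in\Gamma$. It shows that $1/\operatorname{Leb}(\mathcal T)=O_P(1)$ on this event. Together with (4), it gives
$$
\Big\langle k(Y_i),\sum_jc_jm(Y_j)\Big\rangle=O_P(1)
$$
on the same event, for any sequence of measurable maps $k:E\to\mathcal D$.

Put $\Sigma=\sum_jc_jf(Y_j)=P_N\sum_jc_jm(Y_j)$. Choose $k(y)\in\mathcal D$, supported on the first $N$ coordinates, within $\epsilon_n$ of $f(y)/\|f(y)\|$ whenever $f(y)\ne0$. Take $\epsilon_n$ so small that $\epsilon_n\|\Sigma\|=o_P(1)$. Then $|\langle f(Y_i),\Sigma\rangle|=O_P(1)\|f(Y_i)\|$. The result follows from $\|\Sigma\|^2=\sum_ic_i\langle f(Y_i),\Sigma\rangle$. ∎

The next lemma is a linearity test on a set of small measure.

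**Lemma B.5.** *For all $\delta,\epsilon>0$ there are $r$ and $\epsilon'>0$, independent of $d$ and $N$, with the following property. Let $\gamma(\Omega)\ge\delta$, and let $F:\Omega\to\mathbb R^N$ satisfy $\|F\|\le1$ and*
$$
\mathbb P\Big(\xi_j\in\Omega\text{ for all }j,\ \ \Big\|\sum_jc_jF(\xi_j)\Big\|>\epsilon'\Big)\le\epsilon' .
$$
*Then $\|(F-L)1_\Omega\|_{L^2(\gamma)}\le\epsilon$ for some affine map $L$ with square-summable rows.*

*Proof.* By (G3), the affine maps form a closed subspace of $L^2(\Omega,\gamma)$. Let $L$ be the projection of $F$ onto it, and put $g=(F-L)1_\Omega$. Then $g$ is orthogonal in $L^2(\gamma)$ to all affine maps, and $\|g\|_{L^2}\le1$. Extending $F$ by zero, we have
$$
\|g\|_{L^2}^2=\mathbb E\int\langle g(\xi(\omega)),F(\xi(\omega))\rangle\,\sigma(d\omega).\tag{5}
$$

Let $\Pi$ be the projection of $L^2(\sigma)$ onto affine functions of $\omega$. Its kernel is $1+rt$, where $t=\langle\omega,\omega'\rangle$. For independent $\omega,\omega'\sim\sigma$ we have $\mathbb Et^4\le3/r^2$. So (G4) gives
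$$
\mathbb E\|\Pi(g\circ\xi)\|_{L^2(\sigma)}^2\le\mathbb E\big[(1+r|t|)(r^{-1}+|t|)^2\big]=O(r^{-1/2}).\tag{6}
$$

Write $\boldsymbol\zeta=(\zeta_0,\dots,\zeta_r)$ and $\Omega_{\boldsymbol\zeta}=\{\omega:\xi(\omega)\in\Omega\}$. The variable $\sigma(\Omega_{\boldsymbol\zeta})$ has mean $\gamma(\Omega)$ and, by (G4), variance $O(r^{-1/2})$. Call $\boldsymbol\zeta$ *good* if $\sigma(\Omega_{\boldsymbol\zeta})\ge\delta/2$ and the event in the hypothesis has conditional probability at most $\sqrt{\epsilon'}$. This fails with probability at most $O(\delta^{-2}r^{-1/2})+\sqrt{\epsilon'}$.

Fix a good $\boldsymbol\zeta$. The sum $\sum c_jF(\xi_j)$ is the error at $\omega^0$ of the affine interpolant of $F\circ\xi$ at $\omega^1,\dots,\omega^{r+1}$. By Fubini's theorem, some interpolant $L_{\boldsymbol\zeta}$ is within $\epsilon'$ of $F\circ\xi$ on $\Omega_{\boldsymbol\zeta}$, outside a set of measure at most $\epsilon''=\sqrt{\epsilon'}(2/\delta)^{r+1}$. For small $\epsilon'$ it follows that $\|L_{\boldsymbol\zeta}\|\le2$ on a set of measure at least $\delta/4$.

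To bound $\Lambda=\|L_{\boldsymbol\zeta}\|_{L^2(\sigma)}$, let $z\sim\mathcal N(0,I_r/r)$ and $\omega=z/\|z\|$. Then
$$
\mathbb E\|L_{\boldsymbol\zeta}(z)\|^2=\Lambda^2,\qquad \mathbb E\|L_{\boldsymbol\zeta}(z)-L_{\boldsymbol\zeta}(\omega)\|^2\le2\Lambda^2/r .
$$
Apply (G3) with $t=2+\delta\Lambda/32$, together with Chebyshev's inequality. This yields
$$
\frac\delta4\le\frac4\Lambda+\frac\delta{16}+\frac{2^{11}}{r\delta^2}.
$$
Hence $\Lambda\le32/\delta$ once $r\ge2^{15}\delta^{-3}$. On the sphere, $\|L_{\boldsymbol\zeta}\|\le\sqrt{r+1}\,\Lambda$. The $L^2(\Omega_{\boldsymbol\zeta},\sigma)$ distance between $F\circ\xi$ and $L_{\boldsymbol\zeta}$ is therefore at most $\epsilon'+\sqrt{\epsilon''}(1+32\sqrt{r+1}/\delta)$.

In (5), replace $F\circ\xi$ by $L_{\boldsymbol\zeta}$ for good $\boldsymbol\zeta$. The resulting inner product is at most $(32/\delta)\|\Pi(g\circ\xi)\|_{L^2(\sigma)}$. Bound the contribution of the other $\boldsymbol\zeta$ by Cauchy–Schwarz. By (6), $\|g\|_{L^2}^2$ is at most $O(\delta^{-1}r^{-1/4})$ plus a term that tends to zero with $\epsilon'$ for fixed $r$ and $\delta$. Choose $r$ first and then $\epsilon'$. ∎

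### B.4. Improving and spreading an affine fit

**Lemma B.6.** *Let $f$ be residuals and let $R\to\infty$, with $\liminf\gamma(T_0\cap\{\|f\|\le R\})>0$. Then there are residuals $f'$ and numbers $R'=o(R)$ with $\liminf\gamma(T_0\cap\{\|f'\|\le R'\})>0$.*

*Proof.* Call a sequence of subsets of $\Gamma$ *large* if its $\pi$-mass has a positive lower limit. Put $F=f/R$. The set $\Gamma\cap\{\|F(y)\|\le1\}$ is large, by the definition of a core. Remove the $x$ whose section has $q(x,\cdot)$-measure below a small constant $\delta$. This leaves a large set $\Gamma^1$.

*Local fits.* By Lemma B.4, for each fixed $r$ we have $\sum c_jF(Y_j)=o_P(1)$ on the event that all $(X,Y_j)\in\Gamma^1$. So, for any fixed $\epsilon$, Lemma B.5 applies to the map $\xi\mapsto F(m(x)+B\xi)$, restricted to the section $\Gamma^1_x$, for all remaining $x$ outside a set of measure $o(1)$. The affine fits are bounded in $L^2(\gamma)$ by (G3).

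The maps $c+DB\xi$, with $c,D$ rational and $D$ having finitely many nonzero columns, are dense among affine maps. We can therefore choose the fits measurably from this countable family. Let $\epsilon$ tend to zero slowly, and substitute $B\xi=y-m(x)$. We obtain a large set $\Gamma^2\subset\Gamma^1$ and numbers $\epsilon_n\to0$ such that
$$
\|F(y)-c(x)-D(x)y\|\le\epsilon_n\ \text{ on }\Gamma^2,\qquad \sup_x\|D(x)\|_{\rm HS}=O(1).\tag{7}
$$
After discarding a further set of mass $o(1)$, we may assume that $D$ takes finitely many values for each $n$. We set $c=0$ and $D=0$ at unused $x$.

*Fits through a common point have the same slope.* Let $Y\sim\gamma$, and draw $X,X'$ independently from $q(Y,\cdot)$. Let $w\sim\mathcal N(0,I_N)$ be independent of these. Let $\mathcal E$ be the event that $(X,Y)$ and $(X',Y)$ both lie in $\Gamma^2$. By Cauchy–Schwarz, $\mathbb P(\mathcal E)\ge\pi(\Gamma^2)^2$. Write $D=D(X)$, $D'=D(X')$ and
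$$
\psi(y)=\langle w,\ c(X)-c(X')+(D-D')y\rangle .
$$
By (7) and the independence of $w$, we have $|\psi(Y)|\le\sqrt{\epsilon_n}$ on $\mathcal E$, outside an event of probability $o(1)$.

Apply Lemma B.1 with $a=1$ to the quadruple $(Y,X',w,X)$ and the set $\mathcal G=\{|\psi|\le\sqrt{\epsilon_n}\}$. This is allowed because the law of $(Y,X')$, restricted to $(X',Y)\in\Gamma$, is at most $\pi/\beta$. Take $k(X',w)$ within $1/n$ of the unit vector along $C^{-1}D'^*w$, when that vector is nonzero.

The function $t\mapsto\psi(Y+tCk)$ is affine with slope $\langle(D-D')^*w,Ck\rangle$. Hence $\operatorname{Leb}(\mathcal T)$ is at most $2\sqrt{\epsilon_n}$ divided by the absolute slope, and the slope is $o_P(1)$ on $\mathcal E$. Since $\|D^*w\|$ and $\|D'^*w\|$ are $O_P(1)$,
$$
\langle(D-D')^*w,\ D'^*w\rangle=o_P(1)\quad\text{on }\mathcal E .
$$
Exchange $X$ and $X'$, and add the two statements. This gives $\|(D-D')^*w\|^2=o_P(1)$ on $\mathcal E$. By (G3), $\|D-D'\|_{\rm HS}=o_P(1)$ on $\mathcal E$.

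*A global fit.* The noise $X'-m(Y)$ is independent of $(X,Y)$. By Fubini's theorem we can fix a value $e$ of it such that $\|D(x)-D(m(y)+e)\|_{\rm HS}=o(1)$ uniformly on a large subset of $\Gamma^2$. Lemma B.3 then gives a matrix $D_0$ with $\|D(x)-D_0\|_{\rm HS}=o(1)$ on a large subset.

For such $x$, the vector $(D(x)-D_0)(y-m(x))$ has second moment $o(1)$ under $q(x,\cdot)$. By (7), on a further large subset,
$$
F(y)-D_0y=c(x)+(D(x)-D_0)m(x)+o(1).
$$
A second use of Lemma B.3 gives a vector $z$ with $F(y)-D_0y-z=o(1)$ uniformly on a large set. The second marginal of $\pi$ is at most $\gamma$, so $f'(y)=f(y)-R(z+D_0y)$ is the required residual. ∎

Lemma B.6 may lose measure. The next lemma recovers a fixed amount.

**Lemma B.7.** *There is $\eta_0=\eta_0(\kappa,\beta)\in(0,\beta/2)$ with the following property. Let $f$ be residuals and let $R\ge1$, with $\liminf\gamma(T_0\cap\{\|f\|\le R\})>0$. Then, for every sequence $t_n\to\infty$,*
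$$
\liminf\gamma(T_0\cap\{\|f\|\le t_nR\})\ge2\eta_0 .
$$

*Proof.* We may pass to subsequences. So assume that the laws of $\|f\|/R$ under $\gamma|_{T_0}$ converge weakly on $[0,\infty]$. Choose $s_n\to\infty$, with $s_n\le t_n$, so slowly that $\gamma(T_0\cap\{s_nR<\|f\|\le s_n^2R\})\to0$. Put
$$
T=T_0\cap\{\|f\|\le s_nR\},\qquad T'=T_0\cap\{\|f\|>s_n^2R\}.
$$
Let $p(x),p'(x),p''(x)$ be the $q(x,\cdot)$-measures of the parts of $\Gamma_x$ in $T$, in $T'$, and in neither. Since $\nu\le\pi/\beta$ on $\Gamma$, we have $\int p''d\gamma\to0$ and $\int p\,d\gamma\le\gamma(T)/\beta$.

Use Lemma B.4 with $r=2$. Consider the event that all $(X,Y_j)\in\Gamma$, that $Y_0\in T'$, and that $Y_1,Y_2,Y_3\in T$. Its probability tends to zero, since on it the term $f(Y_0)$ diverges and dominates the other three.

Given $X$ and $\boldsymbol\zeta$, let $U,U'$ be the fractions of the circle whose points $m(X)+B\xi(\omega)$ lie in $\Gamma_X\cap T$ and in $\Gamma_X\cap T'$. The probability of the event given $X$ is
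$$
\mathbb E[U'U^3\mid X]\ge\big(\mathbb E[UU'\mid X]\big)^3\ge\Big(\mathbb E_\rho\big(p(X)p'(X)-\rho\big)_+\Big)^3 .
$$
The last step uses (G4), with $\rho=(1+\langle\omega^0,\omega^1\rangle)/2$. This variable is arbitrarily close to zero with positive probability. Hence $\int pp'\,d\gamma\to0$.

Let $S=\{p\ge\beta/2\}$. Almost everywhere on $S_0\setminus S$ we have $p'+p''\ge\beta/2$, and so $p\le2(pp'+p'')/\beta$. Thus $\pi(\Gamma\cap(S^c\times T))\to0$, and the core property gives
$$
\pi(S\times T)\ge\beta\gamma(T)-o(1).
$$
By Markov's inequality, $\gamma(S)\le s:=2\gamma(T)/\beta^2$. Since $\gamma(T)$ is bounded below, Lemma B.2 yields $\theta(s)\ge\beta^3/2-o(1)$. This bounds $\gamma(T)$ below by a constant depending only on $\kappa$ and $\beta$. ∎

### B.5. Extraction of the operators

**Lemma B.8.** *If $\pi(E'\times E)\ge\delta>0$, there are a set $T\subset E'$, a vector $c\in E$ and a matrix $A$ with square-summable rows such that*
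$$
\pi(T\times E)\ge1/K,\qquad \|m(x)-c-Ax\|\le K\ \text{ on }T,\qquad K=K(\kappa,\delta).
$$

*Proof.* Put $\beta=\delta/5$. As $\pi$ is symmetric, $E\times E'$ contains a $\beta$-core with $T_0\subset E'$. Let $R_N$ be the infimum of the numbers $R$ for which some residual $f=P_Nm-L$ satisfies $\gamma(T_0\cap\{\|f\|\le R\})\ge\eta_0$. It is finite, because $\gamma(T_0)\ge\beta>\eta_0$.

We claim that $R_N$ is bounded in terms of $\kappa$ and $\beta$. Otherwise there is a sequence of instances with $R_N\to\infty$. Lemma B.6, applied with $R=2R_N$, gives residuals $f'$ and numbers $R'=o(R_N)$, which we may take to be at least one. Lemma B.7, with $t_n=R_N/(2R')$, shows that eventually $\gamma(T_0\cap\{\|f'\|\le R_N/2\})\ge\eta_0$. This contradicts the definition of $R_N$.

So there are affine maps $L_N$ and sets $T_N\subset T_0$ with $\gamma(T_N)\ge\eta_0$ and $\|P_Nm-L_N\|\le K_1$ on $T_N$. Here and below, the constants $K_i$ depend only on $\kappa$ and $\delta$. If $d<\infty$, take $N=d$ and use the core property.

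If $d=\infty$, pass to a subsequence along which $1_{T_N}$ converges weakly in $L^2(\gamma)$. The limit has squared norm at least $\eta_0^2$. Along a further subsequence, therefore, $\gamma(T_N\cap T_{N'})\ge\eta_0^2/2$ for all $N<N'$. By (G3), $\|P_NL_{N'}-L_N\|_{L^2}\le K_2$.

A diagonal subsequence of the $L_{N'}$ converges weakly in each coordinate to a map $L(x)=c+Ax$ with square-summable rows. It satisfies $\|P_NL-L_N\|_{L^2}\le K_2$. By Chebyshev's inequality,
$$
\gamma(T_0\cap\{\|P_N(m-L)\|\le K_3\})\ge\eta_0/2 .
$$
These sets decrease with $N$. Their intersection $T$ satisfies $\|m-L\|\le K_3$ on $T$, and $\pi(T\times E)\ge\beta\eta_0/2$. ∎

**Lemma B.9.** *In Lemma B.8, the matrix $A$ is a bounded operator, and $\|c\|+\Delta(A)$ is bounded in terms of $\kappa$ and $\delta$. Moreover, $\pi(T\times S_M(A^*)^c)\to0$ as $M\to\infty$, at a rate depending only on $\kappa$ and $\delta$.*

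*Proof.* In this proof, "bounded" means bounded in terms of $\kappa$ and $\delta$. Let $\nu_L$ be the law of $(X,c+AX+B\xi)$ for independent $X,\xi\sim\gamma$. By (G1), the density of $\nu|_{T\times E}$ with respect to $\nu_L$ has second moment at most $e^{K^2/\kappa}$. Split according to whether this density exceeds $t$. For every measurable $T'$ and $t>0$,
$$
\pi(T\times T')\le\frac{e^{K^2/\kappa}}t+\sqrt t\int_{E\times T'}\sqrt{d\nu_L\,d\nu^\bot}.\tag{8}
$$
With $T'=E$, this bounds $\operatorname{Aff}(\nu_L,\nu^\bot)$ below.

The second marginals of these two laws are $\mathcal N(c,\Sigma)$ and $\gamma$, where $\Sigma=AA^*+C$. By (G2), $\|c\|$ and $\|\Sigma-I\|_{\rm HS}$ are bounded. Hence $\|A\|$ and $\|\Sigma^{-1}-I\|_{\rm HS}$ are bounded. After enlarging $K$, we may take $c=0$.

Given $y$, the law of $x$ under $\nu_L$ is $\mathcal N(A^*\Sigma^{-1}y,\ I-A^*\Sigma^{-1}A)$. Under $\nu^\bot$ it is $\mathcal N(m(y),C)$. The integral in (8) is at most the supremum, over $y\in T'$, of the affinity of these two laws. Taking $T'=E$ and using (G2) bounds $\|A^*\Sigma^{-1}A+C-I\|_{\rm HS}$, and hence $\Delta(A)$.

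Next take $T'=\{y:\|m(y)-A^*\Sigma^{-1}y\|>M/2\}$. By (G2), the integral in (8) tends to zero uniformly as $M\to\infty$. Therefore so does $\pi(T\times T')$. Finally, $\gamma(\|A^*(\Sigma^{-1}-I)y\|>M/2)=O(M^{-2})$ by Chebyshev's inequality. ∎

*Proof of Theorem 3.2.* Start with $E'=E$. While $\pi(E'\times E)\ge\varepsilon/2$, apply Lemmas B.8 and B.9 with $\delta=\varepsilon/2$. They give a set $T_j\subset E'$ and an operator $A_j$. Remove $T_j$ from $E'$ and repeat.

Each step removes a mass bounded below, so the number $J$ of steps is bounded in terms of $\kappa$ and $\varepsilon$. For a sufficiently large $K=K(\kappa,\varepsilon)$ we have $J\le K$, $\Delta(A_j)\le K$, $T_j\subset S_K(A_j)$ and
$$
\sum_j\pi\big(T_j\times S_K(A_j^*)^c\big)\le\varepsilon/2 .
$$
The moves that start in the final set $E'$ have mass less than $\varepsilon/2$. ∎

## Appendix C. Proofs of the corollaries

### C.1. A comparison measure

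Let $\Delta(A)\le K$, and put $\rho=\sqrt{1-\kappa}$. We have $A^*A-\rho^2I\le A^*A+C-I$. Compressing to the positive spectral subspace of the left side gives $\|(A^*A-\rho^2I)_+\|_{\rm HS}\le K$.

With the polar decomposition $A=V|A|$, put $A_0=V\min(|A|,\rho)$. Then $\|A_0\|\le\rho$ and $\|A-A_0\|_{\rm HS}\le K/\rho$. Define
$$
\nu_0=\mathcal N\left(0,\begin{pmatrix}I&A_0^*\\A_0&I\end{pmatrix}\right).
$$
Its conditional laws are $\mathcal N(A_0x,I-A_0A_0^*)$ and $\mathcal N(A_0^*y,I-A_0^*A_0)$. Apply (G2) to them. We find that $\nu_0$ is equivalent to $\nu$ on $S_K(A)\times E$, and to $\nu^\bot$ on $E\times S_K(A^*)$. The integral $\int|\log(dP/dQ)|\,dP$ exceeds the relative entropy by at most $2$. Hence
$$
\int_{S_K(A)\times E}\Big|\log\frac{d\nu_0}{d\nu}\Big|\,d\nu_0+\int_{E\times S_K(A^*)}\Big|\log\frac{d\nu_0}{d\nu^\bot}\Big|\,d\nu_0\le K'(\kappa,K).\tag{9}
$$

A pair $(X,Y)\sim\nu_0$ can be generated from independent $X,\xi,\xi'\sim\gamma$ by
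$$
X'=\rho^{-1}A_0X+(I-\rho^{-2}A_0A_0^*)^{1/2}\xi,\qquad Y=\rho X'+\sqrt{1-\rho^2}\,\xi' .
$$
Apply Borell's inequality in (G4) to $\mathbb P(X\in S\mid X')$ and $1_{S'}(Y)$. For all measurable $S,S'$ this gives
$$
\nu_0(S\times S')\ge\big(\gamma(S)\gamma(S')\big)^{1/(1-\rho)}.\tag{10}
$$

### C.2. Proof of Corollary 3.3

Suppose that condition 1 holds. Then $\pi$ is equivalent to $\nu$, and in particular it is nonzero. Lemmas B.8 and B.9 give an operator $A$ with $\Delta(A)\le K$ and a set $T\subset S_K(A)$ of positive measure such that
$$
\nu\big(T\times\{y:m(y)-A^*y\notin H\}\big)=0 .
$$
The same holds for $\nu_0$. By (10), $m(y)-A^*y\in H$ almost surely. Hence $(A-A^*)x\in H$ for almost every $x\in T$. Applying (G3) to $P_N(A-A^*)x$ and letting $N\to\infty$ shows that $A-A^*$ is Hilbert–Schmidt. The operator $(A+A^*)/2$ then satisfies condition 2.

Suppose that condition 2 holds. By the Weyl–von Neumann theorem [22, Theorem X.2.1], a self-adjoint operator differs by a self-adjoint Hilbert–Schmidt operator from one with an orthonormal eigenbasis. This change preserves condition 2, so we may assume that $A$ has such a basis. The operator $A_0$ of Section C.1 is then self-adjoint with the same basis. Also, $A_0^2+C-I$ is Hilbert–Schmidt and $m(v)-A_0v\in H$ almost surely. By (G2), condition 3 follows.

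Suppose that condition 3 holds. The measure $\gamma(dv)\,q_0(v,dv')$ is symmetric, and $\nu_\mu$ has the positive density $\phi(v)w(v,v')$ with respect to it. This gives condition 1 and the formula for the acceptance probability. ∎

### C.3. Proof of Corollary 3.4

By (1), we may take $\mu=\gamma$. Suppose that the acceptance rates are at least $2\varepsilon$. By Theorem 3.2, some block $S_K(A_j)\times S_K(A_j^*)$ has $\pi$-mass at least $\varepsilon/K$. Both of its factors then have $\gamma$-measure at least $\varepsilon/K$. Enlarging $K$ proves necessity.

Conversely, let $A$ be as in the corollary. By (10), the block $Q=S_K(A)\times S_K(A^*)$ has $\nu_0(Q)\ge c:=K^{-2/(1-\rho)}$. By (9) and Markov's inequality, both $\nu$ and $\nu^\bot$ are at least $e^{-2K'/c}\nu_0$ on a subset of $Q$ of $\nu_0$-measure at least $c/2$. The acceptance rate is therefore at least $(c/2)e^{-2K'/c}$. ∎

### C.4. Proof of Corollary 3.5

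Suppose that the acceptance rate is positive. Corollary 3.4, applied to a family with one member, gives an operator $A$ with $\Delta(A)<\infty$ such that both sets
$$
\{v:m(v)-Av\in H\}\qquad\text{and}\qquad\{v:m(v)-A^*v\in H\}
$$
have positive measure. By hypothesis, both are invariant up to null sets under every finitely supported shift. By the zero–one law for Gaussian measures [19], both have measure one. As in Section C.2, $A-A^*$ is Hilbert–Schmidt, and $(A+A^*)/2$ satisfies condition 2 of Corollary 3.3. ∎
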